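# How Much Analysis Does Warm-up Need? A Sublevel-Set Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Alimisis, Islamov and Lucchi explain learning-rate warm-up through $(H_0,H_1)$-smoothness, which bounds the Hessian by an affine function of the optimality gap. Their main theorem bounds the complexity of gradient descent with a loss-dependent step-size under the Aiming condition. We prove it from one application of Taylor's formula and one telescoping sum, with the same assumptions, the same step-size and smaller constants. The proof uses no Grönwall inequality, no locality radius and no division into large and small losses. The same lemma gives their Polyak–Łojasiewicz and stochastic theorems. We also determine exactly for which Aiming constants the guarantee extends to all later iterates.

## 1 Introduction

If the curvature of a loss falls as the loss falls, gradient descent (GD) can afford longer and longer steps. Alimisis et al. (2025) turn this observation into a theory of warm-up. They assume $\|\nabla^2f\|\le H_0+H_1(f-f^*)$ and analyze the step-size

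$$\eta_k=\frac{1}{10H_0+20H_1(f(w_k)-f^*)}.\tag{1}$$

Their main theorem, the first of their Section 4.3, concerns functions that satisfy the Aiming condition with constant $\theta$. It states that GD with step-size $\theta\eta_k$ reaches accuracy $\varepsilon$ within

$$\frac{40H_0R^2}{\theta^2\varepsilon}+\frac{40H_1R^2}{\theta^2}\tag{2}$$

iterations, where $R$ is the initial distance to the minimizers.

The difficulty is a circularity. To bound the loss after a step one needs the curvature along the step, and the curvature bound depends on the loss. Existing analyses break the circle by estimating how fast the loss can *grow* near the iterate. This leads to our question:

*Does the analysis of warm-up need any estimate on the growth of the loss?*

It does not. Our contributions are as follows.

1. We give a short proof of the main theorem, with constants $10$ and $20$ in place of $40$ and $40$ (Theorem 2). **The entire proof is Appendices B and C.1.**
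2. Our proof covers every $\theta>0$. For $\theta\le20$ it also shows that all later iterates remain accurate, and we show that this range is optimal (Proposition 1).
3. We give short proofs of the companion results: the Polyak–Łojasiewicz (PL) theorem, the stochastic theorem, and the constant-step lower bounds. One of the lower bounds needs a lower-order correction.

## 2 Related Works

**Gap-dependent smoothness.** Curvature bounds in terms of the loss were studied by Vaswani and Babanezhad (2025), Cao et al. (2025), Liu et al. (2025) and Alimisis et al. (2025). They extend the $(L_0,L_1)$-smoothness of Zhang et al. (2020). Later work treats clipped and warm-up methods (Lobanov and Koloskova, 2026), steepest descent and Adam (Vaswani et al., 2026), and acceleration (Lobanov, 2026). The analyses of warm-up that we know of rest on a quadratic upper bound valid in a small ball. Appendix A compares them with ours.

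**Smoothness on sublevel sets.** It is classical that a descent method needs smoothness only on a sublevel set (Boyd and Vandenberghe, 2004, Chapter 9). The closest statement to our lemma is Proposition 7 of Fox et al. (2025). They show that if a globally smooth function is $L_*$-smooth on a sublevel set, a gradient step of size $1/L_*$ does not leave that set. Our lemma is a version of this principle, which we do not claim as new. Our observation is that the principle, applied at the current level in each iteration, replaces all the growth estimates.

**Distance arguments.** Tracking the squared distance to the minimizers goes back to Polyak (1987), and Liu et al. (2023) use it under the Aiming condition. Gorbunov et al. (2025) and Vankov et al. (2025) use it for $(L_0,L_1)$-smooth functions. Alimisis et al. (2025) derive the same distance recursion as we do, and then treat it separately in two regimes.

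## 3 The $(H_0,H_1)$-Smoothness Condition

**Definition 1** (Alimisis et al., 2025). Let $H_0,H_1\ge0$. A twice differentiable $f:\mathbb R^d\to\mathbb R$ with minimum $f^*$ is *$(H_0,H_1)$-smooth* if

$$\|\nabla^2f(w)\|_2\le H_0+H_1(f(w)-f^*)\quad\text{for all }w.$$

We need one fact about this class. Along the negative gradient, the classical descent lemma holds unchanged, with the curvature bound evaluated at the starting point.

**Lemma 1.** *Let $f$ be $(H_0,H_1)$-smooth. Fix $w$, and put $g=\nabla f(w)$ and $L=H_0+H_1(f(w)-f^*)$. For every $t\ge0$ with $tL\le2$,*

$$f(w-tg)\le f(w)-t\Big(1-\frac{tL}{2}\Big)\|g\|^2.\tag{3}$$

The reason is that $L$ bounds the curvature until the loss climbs back to $f(w)$, and under that bound the return takes time at least $2/L$. The proof is in Appendix B.

## 4 Theoretical Analysis under $(H_0,H_1)$-Smoothness

The proofs for this section are in Appendices C and D.

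### 4.1 Notation and Assumptions

Let $\mathcal S\ne\emptyset$ be the set of global minimizers of $f$, and let $\pi(w)$ be a nearest point to $w$ in $\mathcal S$. We write

$$\Delta_k=f(w_k)-f^*,\qquad g_k=\nabla f(w_k),\qquad r_k=\operatorname{dist}(w_k,\mathcal S),\qquad R=r_0.$$

We assume $H_0+H_1>0$, so that (1) is defined when $\Delta_k>0$. When $\Delta_k=0$, the gradient vanishes and the iterate stays where it is.

**Definition 2** (Liu et al., 2023). A function $h$ with minimum $h^*$ satisfies the *Aiming condition* around $\mathcal S$ with constant $\theta>0$ if $\langle\nabla h(w),w-\pi(w)\rangle\ge\theta(h(w)-h^*)$ for all $w$.

A convex $f$ satisfies it with $\theta=1$.

**Definition 3** (Polyak, 1963). The function $f$ is *$\mu$-PL*, for $\mu>0$, if $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$.

### 4.2 Lower Bounds for GD with Constant Step-size

We first record the benchmark against which warm-up is compared, with its quantifiers made explicit. It is not used in any other proof.

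**Theorem 1.** *Let $H_0\ge H_1\ge1\ge\mu>0$, $\Delta_0\ge1$ and $0<\varepsilon<\Delta_0$. Put $M=H_1\Delta_0/(1+\log\Delta_0)$. For every constant step-size $\eta>0$ and each item below, there are a convex $(H_0,H_1)$-smooth $f:\mathbb R\to\mathbb R$ and a starting point with gap $\Delta_0$ for which the item holds.*

1. *$|f'(w_K)|\le\varepsilon$ requires $K\ge M(\Delta_0-2\varepsilon^2)/(8\varepsilon^2)$.*
2. *$\Delta_K\le\varepsilon$ requires $K\ge M(\Delta_0-\varepsilon)/(4\varepsilon)$.*
3. *$f$ is $\mu$-PL, and $\Delta_K\le\varepsilon$ requires $K\ge\big(\frac{M}{4\mu}-\frac12\big)\log\frac{\Delta_0}{\varepsilon}$.*

These are the bounds of Alimisis et al. (2025), except for the term $-\frac12$ in item 3. Appendix D shows that this term cannot simply be deleted.

### 4.3 Convergence of GD with Adaptive Warm-up

**Theorem 2** (main theorem). *Let $f$ be $(H_0,H_1)$-smooth and satisfy the Aiming condition around $\mathcal S$ with constant $\theta>0$. Let $w_{k+1}=w_k-\theta\eta_kg_k$ with $\eta_k$ from (1). For $\varepsilon>0$ put*

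$$N=\frac{10H_0R^2}{\theta^2\varepsilon}+\frac{20H_1R^2}{\theta^2}.$$

*Then at most $N$ indices $k$ have $\Delta_k>\varepsilon$. In particular, $f(w_K)-f^*\le\varepsilon$ for some $K\le N$. If $\theta\le20$, this holds for every $K\ge\lfloor N\rfloor$.*

Since $N$ is at most half of (2), the original complexity bound follows for every $\theta>0$.

One may also read (2) as a guarantee for all later iterates. The original proof obtains this by applying a descent inequality for the step $\eta_k$ to the step $\theta\eta_k$, which tacitly restricts $\theta$. Theorem 2 proves this stronger reading for exactly those $\theta$ for which it is true.

**Proposition 1.** *For every $\theta>20$ there are $H_0,H_1,\varepsilon>0$ with the following property. For every $K_0$, some instance of Theorem 2 on $\mathbb R^2$ with $R\le1$ has $\Delta_K>\varepsilon$ for some $K>K_0$.*

Under the PL condition, a single potential function again covers all loss values.

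**Theorem 3.** *Let $f$ be $\mu$-PL and $(H_0,H_1)$-smooth with $H_0,H_1>0$, and let $0<\varepsilon<\Delta_0$. Then GD with step-size (1) satisfies $\Delta_K\le\varepsilon$ for every*

$$K\ge N':=\frac{20H_1}{\mu}(\Delta_0-\varepsilon)+\frac{10H_0}{\mu}\log\frac{\Delta_0}{\varepsilon}.$$

*Moreover, $\lceil N'\rceil$ is at most the bound $B:=\frac{40H_1}{\mu}\Delta_0+\frac{20H_0}{\mu}\log\frac{H_0}{2H_1\varepsilon}$ of Alimisis et al. (2025).*

### 4.4 Extension to the Stochastic Setting

Let $f=\frac1n\sum_{i=1}^nf_i$, and assume interpolation: $\min f_i=f^*$ for all $i$. For a nonempty batch $S\subseteq[n]$, let $f_S$ be the average of the $f_i$ over $S$. The batches $S_k$ are independent and unbiased, meaning $\mathbb E f_{S_k}(w)=f(w)$ for every $w$.

**Theorem 4.** *Let each $f_i$ be $(H_0,H_1)$-smooth with $H_0,H_1>0$, and satisfy the Aiming condition around $\mathcal S$ with constant $\theta$. Then the iterates*

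$$w_{k+1}=w_k-\frac{\theta\,\nabla f_{S_k}(w_k)}{10H_0+20H_1(f_{S_k}(w_k)-f^*)}$$

*satisfy*

$$\frac1{K+1}\sum_{k=0}^K\mathbb E\min\Big\{\Delta_k,\frac{H_0}{2nH_1}\Big\}\le\frac{20H_0R^2}{\theta^2(K+1)}.$$

## 5 Conclusion, Limitations, and Future Work

The convergence theorems for warm-up follow from the classical descent lemma on the current sublevel set. The lemma does not use the affine form of the curvature bound. If $\nabla^2f\preceq\ell(f-f^*)I$ for a positive nondecreasing $\ell$, the same proof with $\eta_k=1/(2\ell(\Delta_k))$ gives $\sum_k\Delta_k/\ell(\Delta_k)\le2R^2/\theta^2$.

The argument says nothing about directions in which the loss increases. It therefore does not replace the growth estimates used for momentum, Adam or accelerated methods, and it would be interesting to find a similar shortcut there. As in the original paper, the lower bounds fix the initial gap but not the distance $R$.

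# Appendix

## A Comparison to Earlier Proofs

The table lists the steps of the original proof of the main theorem and what replaces each.

| Alimisis et al. (2025) | This paper |
|---|---|
| Grönwall-type lemma of Li et al. (2023) | Not needed |
| Differential inequality for the integrated curvature | Not needed |
| Gradient bound, in two cases | Lemma 1 at $t=2\eta_k$ |
| Quadratic bound within radius $1/(6\sqrt{H_1})$, in two cases | Lemma 1 at $t=\theta\eta_k$ |
| Check that the step fits in this radius, in two cases | Not needed |
| Distance recursion, summed in two regimes | The same recursion, summed once |

Liu et al. (2025, Lemma 2) also prove a quadratic bound within a radius. Lobanov and Koloskova (2026, Lemmas C.14 and C.15) first check that the step is local and then deduce descent. Lobanov (2026) takes the local quadratic bound as an assumption.

Vaswani et al. (2026, Section 3) prove in turn a gradient bound, an exponential growth bound for the loss, a local Lipschitz bound for the gradient, and a quadratic bound within radius $1/\sqrt{H_1}$. Their gradient bound is sharper than ours, and their estimates hold in all directions. For Theorem 2, Lemma 1 does the work of all four statements and of the locality check.

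Fox et al. (2025) use sublevel sets, but assume global smoothness, fix one level, and argue in two phases. Letting the level follow the iterate removes both the global assumption and the phases.

## B Proof of the Descent Lemma

*Proof of Lemma 1.* We may assume $g\ne0$. Let $\varphi(t)=f(w-tg)$ and

$$T=\sup\{t\ge0:\ \varphi\le\varphi(0)\text{ on }[0,t]\}.$$

Since $\varphi'(0)=-\|g\|^2<0$, we have $T>0$. For finite $t\le T$, Definition 1 gives $\varphi''\le L\|g\|^2$ on $[0,t]$, so Taylor's formula gives (3). If $T<\infty$, then $\varphi(T)=\varphi(0)$ by continuity, and (3) at $t=T$ forces $TL\ge2$. Hence every $t$ with $tL\le2$ satisfies $t\le T$. ∎

## C Missing Proofs for Section 4

### C.1 Convergence under the Aiming Condition

*Proof of Theorem 2.* Consider a step with $\Delta_k>0$, and put $L_k=H_0+H_1\Delta_k$, so that $\eta_kL_k\le\frac1{10}$. Lemma 1 with $t=2\eta_k$ gives $f^*\le f(w_k)-\eta_k\|g_k\|^2$, that is, $\eta_k\|g_k\|^2\le\Delta_k$. Together with the Aiming condition, this yields

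$$
\begin{aligned}
r_{k+1}^2&\le\|w_k-\pi(w_k)-\theta\eta_kg_k\|^2\\
&\le r_k^2-2\theta^2\eta_k\Delta_k+\theta^2\eta_k^2\|g_k\|^2\\
&\le r_k^2-\frac{\theta^2\Delta_k}{10H_0+20H_1\Delta_k}.
\end{aligned}\tag{4}
$$

Thus $r_k^2$ never increases, and it drops by at least $\theta^2/(10H_0/\varepsilon+20H_1)$ whenever $\Delta_k>\varepsilon$. It starts at $R^2$ and stays nonnegative, so this happens at most $N$ times. Hence one of $\Delta_0,\dots,\Delta_{\lfloor N\rfloor}$ is at most $\varepsilon$.

If $\theta\le20$, then $\theta\eta_kL_k\le2$, and Lemma 1 with $t=\theta\eta_k$ gives $\Delta_{k+1}\le\Delta_k$. ∎

### C.2 Convergence under the Polyak–Łojasiewicz Condition

*Proof of Theorem 3.* Lemma 1 with $t=\eta_k$ and the PL inequality give

$$\Delta_{k+1}\le\Delta_k-\tfrac12\eta_k\|g_k\|^2\le\Delta_k-\mu\eta_k\Delta_k.$$

The function $\Phi(s)=10H_0\log s+20H_1s$ is increasing and concave, and $\Phi'(\Delta_k)=1/(\eta_k\Delta_k)$. Hence $\Phi(\Delta_{k+1})\le\Phi(\Delta_k)-\mu$ as long as $\Delta_{k+1}>0$. If $\Delta_K>\varepsilon$, summing gives $\mu K<\Phi(\Delta_0)-\Phi(\varepsilon)=\mu N'$. This proves the rate.

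To compare the bounds, put $x=2H_1\Delta_0/H_0$ and $y=2H_1\varepsilon/H_0$. Then

$$B-N'=\frac{10H_0}{\mu}\,(x-\log x+y-\log y)\ge\frac{20H_0}{\mu}.$$

At a point with gap $s>0$, the PL inequality and Lemma 1 with $t=1/L$ give $2\mu s\le\|g\|^2\le2(H_0+H_1s)s$. By continuity the gap takes every value in $(0,\Delta_0]$, so $\mu\le H_0$. Therefore $B\ge N'+20\ge\lceil N'\rceil$. ∎

### C.3 Convergence in the Stochastic Setting

*Proof of Theorem 4.* By interpolation, each $f_S$ has minimum $f^*$, attained on $\mathcal S$. By averaging, it is $(H_0,H_1)$-smooth and satisfies the Aiming condition around $\mathcal S$. So the derivation of (4) applies to $f_{S_k}$, with $\delta_k=f_{S_k}(w_k)-f^*$ in place of $\Delta_k$.

All the gaps $f_i-f^*$ are nonnegative, so $0\le\delta_k\le n\Delta_k$. Also $\mathbb E[\delta_k\mid w_k]=\Delta_k$. Therefore

$$\mathbb E[r_k^2-r_{k+1}^2\mid w_k]\ge\frac{\theta^2\Delta_k}{10H_0+20nH_1\Delta_k}\ge\frac{\theta^2}{20H_0}\min\Big\{\Delta_k,\frac{H_0}{2nH_1}\Big\}.$$

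Take expectations and sum over $k=0,\dots,K$. ∎

### C.4 Sharpness of the Range $\theta\le20$

*Proof of Proposition 1.* Fix $H_0\in(2,\theta/10)$. For $w=(x,y)$, $r=\|w\|$ and $\delta\in[0,1]$, define the $C^2$ function

$$F_\delta(w)=r^{\theta-2}(y^2+\delta x^2)+\max\{r-1,0\}^\theta.$$

For $\delta>0$ its only minimizer is $0$. Differentiating radially gives $\langle\nabla F_\delta(w),w\rangle\ge\theta F_\delta(w)$, which is the Aiming condition.

**Smoothness.** The zero set of $F_0$ is $Z=[-1,1]\times\{0\}$. On $Z$, the Hessian $\nabla^2F_0=\operatorname{diag}(0,2|x|^{\theta-2})$ has norm at most $2$. By compactness there is an open $U\supset Z$ on which $\|\nabla^2F_\delta\|\le H_0$ for all small $\delta$.

Outside $U$, the function $F_0$ is positive and grows like $r^\theta$, while $\|\nabla^2F_\delta\|=O(r^{\theta-2})$ uniformly in $\delta$. So $\|\nabla^2F_\delta\|\le H_1F_0\le H_1F_\delta$ there, for some $H_1$ independent of $\delta$. Thus $F_\delta$ is $(H_0,H_1)$-smooth for all small $\delta$.

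**Dynamics for $\delta=0$.** Choose $a\in(0,1)$ with $\theta a^{\theta-2}>10H_0$. Near the fixed point $(a,0)$, one step of the method has the form

$$x^+=x+O(y^2),\qquad y^+=m(w)\,y,$$

where $m$ is continuous and $m(a,0)=1-\theta a^{\theta-2}/(5H_0)<-1$. Hence there are $q>1$ and a square $|x-a|,|y|\le\rho$ inside the unit disc on which

$$|y^+|\ge q|y|,\qquad|x^+-x|\le(q-1)|y|.$$

A step from this square preserves the inequality $|x-a|\le|y|$. So the orbit of $(a,y_0)$, with $0<y_0\le\rho$, stays in the square until a finite first time $K$ at which $|y_K|>\rho$. At that time

$$F_0(w_K)\ge|y_K|^\theta>\rho^\theta=:\varepsilon.$$

The update is continuous and fixes $(a,0)$, so $K\to\infty$ as $y_0\to0$. Fix $y_0$ with $K>K_0$.

**Perturbation.** For this starting point and this $K$, the value $F_\delta(w_K)$ depends continuously on $\delta$. It therefore still exceeds $\varepsilon$ for small $\delta>0$. ∎

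## D Lower Bounds

As in Zhang et al. (2020) and Alimisis et al. (2025), a steep function defeats large steps and a flat function defeats small ones. A hyperbolic cosine and a quadratic suffice.

*Proof of Theorem 1.* **Case $\eta\ge2/M$.** Take $f(w)=\cosh(\sqrt{H_1}\,w)-1$. It satisfies $f''=H_1+H_1f$, so it is $(H_0,H_1)$-smooth. It is $H_1$-strongly convex, hence $\mu$-PL. In the variable $u=\sqrt{H_1}\,w$, GD reads $u^+=u-\eta H_1\sinh u$.

Start at $u_0>0$ with $\cosh u_0=1+\Delta_0$, and put $z=\sqrt{1+2/\Delta_0}$. Then $\sinh u_0=z\Delta_0$. Since $\log(1+z^2)\le z$,

$$u_0\le\log(2+2\Delta_0)=\log\Delta_0+\log(1+z^2)\le z(1+\log\Delta_0).$$

Thus $\eta H_1\sinh(u_0)/u_0\ge\eta M\ge2$. As $\sinh(u)/u$ increases with $|u|$, induction gives $|u_k|\ge u_0$ for all $k$. The gap and the gradient norm both stay at least $\Delta_0>\varepsilon$, so no target is ever reached.

**Case $\eta<2/M$.** Take $f(w)=\lambda w^2/2$ with $0<\lambda\le1$, so that $w_K=(1-\eta\lambda)^Kw_0$. We use $|1-s|^j\ge1-js$, valid for $s\ge0$ and integers $j\ge0$.

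1. We may assume $2\varepsilon^2<\Delta_0$. With $\lambda=2\varepsilon^2/\Delta_0$ we have $|f'(w_0)|=2\varepsilon$. The target requires $1-K\eta\lambda\le\frac12$, so $K\ge M\Delta_0/(8\varepsilon^2)$.
2. With $\lambda=\varepsilon/\Delta_0$, the target requires $1-2K\eta\lambda\le\varepsilon/\Delta_0$, so $K\ge M(\Delta_0-\varepsilon)/(4\varepsilon)$.
3. Take $\lambda=\mu$. We may assume $M>2\mu$, so $\eta\mu<1$. The target is $(1-\eta\mu)^{2K}\le\varepsilon/\Delta_0$. Since $-\log(1-s)\le s/(1-s)$, it requires $K\ge\big(\frac1{2\eta\mu}-\frac12\big)\log\frac{\Delta_0}{\varepsilon}$, and $\frac1{2\eta\mu}>\frac M{4\mu}$. ∎

**Remark.** Item 3 is false without the term $-\frac12$. Let $H_0=H_1=\mu=\Delta_0=1$, so that $M=1$, and let $\eta=0.9$. For every admissible $f$, Lemma 1 and the PL inequality give $\Delta_{k+1}\le(0.01+0.81\Delta_k)\Delta_k$. Hence $\Delta_K=O(100^{-K})$. Since $\log100>4$, fewer than $\frac14\log(1/\varepsilon)$ iterations suffice for small $\varepsilon$.
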